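# Exact drift recovery from three diffusions with singularly correlated Brownian motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ copies of a scalar diffusion on $[0,T]$, driven by Brownian motions with correlation matrix $R$. Both $N$ and $T$ are fixed, and we ask what can be learnt about the drift when $R$ is singular. We prove that three paths, no two of which are perfectly correlated, then determine a Lipschitz drift without error on the whole interval they visit. The only exception is one explicit one-parameter family of drifts. The main tool is an almost sure stability inequality for sums of functions of the coordinates along a single trajectory. When the paths are sampled at $n$ times and the drift has smoothness $\beta\geqslant 2$, the minimax rate is $(\lambda+n^{-2})^{\beta/(2\beta+1)}$, where $\lambda$ is the smallest eigenvalue of $R$. It is attained without knowing $R$.

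## 1. Introduction

Let $b:\mathbb R\to\mathbb R$ be Lipschitz continuous, and let $X=(X^1,\dots,X^N)$ solve
$$X^i_t=x_0+\int_0^t b(X^i_s)\,ds+B^i_t,\qquad t\in[0,T],\tag{1}$$
where $B$ is an $N$-dimensional Brownian motion with correlation matrix $R$. A non-constant diffusion coefficient is discussed in Section 3.

For independent paths, Comte and Genon-Catalot [3] study least squares estimators of $b$ on $m$-dimensional spaces. Comte and Marie [4] introduce the correlated model. Under a sparsity condition on $R$, they bound the risk by a squared bias plus a variance term of order
$$\frac m{NT}\Big(1+\frac1N\sum_{i\ne k}|R_{i,k}|\Big).$$
Related dependent models are treated by Marie [12] and by Comte and Neubert [5]. In this line of work, precision comes from a growing number of copies. If $N$ and $T$ are fixed and $R$ is invertible, all Lipschitz drifts give equivalent laws, so $b$ cannot be recovered.

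The model of [4] also allows $R$ to be singular. This happens whenever there are more assets than sources of noise, a situation which can be tested from data (see Fissler and Podolskij [8]). Our question is whether finitely many paths then determine $b$. If $Rv=0$, the noise cancels in $v^*X$, and we observe
$$\frac d{dt}\,v^*X_t=\sum_{i=1}^Nv_i\,b(X^i_t).\tag{2}$$
No single value of $b$ is observed after time $0$. We only see a sum of $N$ unknown values along one random curve.

Two earlier lines of work are close to this problem. For parametric hypoelliptic diffusions, the drift of a noiseless coordinate is known to be estimable at an unusually fast rate; see Ditlevsen and Samson [7] and Gloter and Yoshida [9]. This is the parametric counterpart of Section 4. In additive regression, Breiman and Friedman [2] separate the terms of a sum by assuming that certain conditional expectation operators are compact and that no exact additive relation exists. On open sets, such relations are classical (see Pinkus [13]). Here the design is the occupation measure of one path. It is singular, and a relation may depend on the path itself. We prove that both assumptions of [2] hold almost surely for this design, up to affine relations. We know of no earlier result of this kind, nor of a nonparametric drift estimator in (1) with $N$ and $T$ fixed.

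This yields a projection estimator whose error bound has no variance term (Theorem 2). From $n$ discrete observations with $R$ singular, the optimal rate is $n^{-2\beta/(2\beta+1)}$ (Theorems 3 and 4). It is faster than $n^{-1/2}$, and it is the square of the usual rate for the diffusion coefficient of one path (Hoffmann [10]). The same theorems cover nearly singular matrices.

Section 2 gives two elementary examples. Continuous observations are studied in Section 3 and discrete observations in Section 4. Section 5 contains the proofs.

## 2. Preliminary motivation and examples

Suppose first that $b\equiv\theta$, which is the geometric model of [4, Section 2] on a logarithmic scale. The average of the $(X^i_T-x_0)/T$ has quadratic risk $\mathbf 1^*R\mathbf 1/(N^2T)$, where $\mathbf 1=(1,\dots,1)^*$. However, if $Rv=0$ and $v^*\mathbf 1\neq0$, then
$$\theta=\frac{v^*(X_T-x_0\mathbf 1)}{T\,v^*\mathbf 1}.$$

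For a nonparametric example, take $N=2$, $B^2=-B^1$ and $b>0$. Then $X^1+X^2$ is strictly increasing. If two Lipschitz drifts satisfy (2) along the observed path, their difference $h$ satisfies $h(X^1_t)+h(X^2_t)=0$. Almost every $t$ is a limit of other times $s$ with $X^1_s=X^1_t$. At these times $h(X^2_s)=h(X^2_t)$, although $X^2_s\neq X^2_t$. Hence $h'(X^2_t)=0$ for almost every $t$, and $h$ is constant on the range of $X^2$. The same holds for $X^1$, and $2h(x_0)=0$. So $b$ is determined wherever the paths have been.

This argument relies on perfect correlation. If instead $B^1,B^2$ are independent and $B^3=(B^1+B^2)/\sqrt2$, fixing one coordinate leaves two unknown terms. Moreover, the law of any two of the paths is equivalent to the law obtained with $b=0$. This is the case studied below.

## 3. A projection least squares estimator without variance

### 3.1. The objective function

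**Assumption 1.** $N\geqslant3$, and $\ker R$ is spanned by a unit vector $v$ with no zero coordinate.

**Remarks.**

1. Under Assumption 1, every proper principal submatrix of $R$ is invertible. In particular, $|R_{i,k}|<1$ for $i\neq k$.
2. Conversely, let $R$ be any singular correlation matrix with $|R_{i,k}|<1$ for $i\ne k$. Choose a nonzero vector of $\ker R$ with minimal support. The paths indexed by this support satisfy Assumption 1.
3. If $N=3$, Assumption 1 implies $v^*\mathbf 1\ne0$. Otherwise, $R$ would be the Gram matrix of three distinct unit vectors lying on one affine line.
4. Consider the equation $dX^i=b(X^i)dt+\sigma(X^i)dB^i$ of [4], with $\sigma$ known, positive and $C^1$. Put $\Lambda(x)=\int_{x_0}^x dy/\sigma(y)$. The processes $\Lambda(X^i)$ solve (1) with drift $(b/\sigma-\sigma'/2)\circ\Lambda^{-1}$, and our results apply whenever this drift meets their assumptions.

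Let $O_i$ be the interior of $X^i([0,T])$. Almost surely each $O_i$ contains $x_0$, so $O=\bigcup_iO_i$ is an interval. Set
$$\|y\|_T^2=\frac1T\int_0^Ty_t^2\,dt,\qquad \|h\|_N^2=\frac1N\sum_{i=1}^N\|h(X^i)\|_T^2,\qquad(\mathcal Ah)_t=\sum_{i=1}^Nv_ih(X^i_t).$$
The norm $\|\cdot\|_N$ is the empirical norm of [4], and $\|\mathcal Ah\|_T\leqslant\sqrt N\|h\|_N$.

Given an $m$-dimensional space $\mathcal S_m$ of continuous functions, let $\widehat b_m$ minimize over $\mathcal S_m$ the objective function
$$\gamma(\tau)=\frac1T\int_0^T(\mathcal A\tau)_t^2\,dt-\frac2T\int_0^T(\mathcal A\tau)_t\,d(v^*X_t).$$
By (2),
$$\gamma(\tau)=\|\mathcal A(\tau-b)\|_T^2-\|\mathcal Ab\|_T^2.\tag{3}$$
Everything therefore depends on a lower bound for $\|\mathcal Ah\|_T$.

### 3.2. Additive relations along the observed path

**Theorem 1.** *Under Assumption 1, almost surely, there is a finite random constant $C$ with the following property. For all Borel functions $f_1,\dots,f_N$ with $\|f_i(X^i)\|_T<\infty$, there are affine functions $g_1,\dots,g_N$ such that $\sum_ig_i(X^i)=0$ on $[0,T]$ and*
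$$\sum_{i=1}^N\|(f_i-g_i)(X^i)\|_T\leqslant C\,\Big\|\sum_{i=1}^Nf_i(X^i)\Big\|_T.$$
*In particular, if $\sum_if_i(X^i_t)=0$ for almost every $t$, then each $f_i$ is almost everywhere equal to an affine function on $O_i$.*

The exceptional null set does not depend on the $f_i$. They may thus be chosen after seeing the path, as an estimator is.

### 3.3. Error bound and exact recovery

Let $\mathcal K$ be the space of functions $h$ on $O$, identified almost everywhere, such that $\|h\|_N<\infty$ and $\mathcal Ah=0$.

**Theorem 2.** *Under Assumption 1, the following statements hold almost surely.*

1. *If $b(x)=c+a(x-x_0)$ on $O$ for some $a,c$ with $c\,v^*\mathbf 1=0$, then $\mathcal K$ consists of all functions of this form. Otherwise, $\mathcal K$ consists of the constants $c$ with $c\,v^*\mathbf 1=0$.*
2. *There is a finite random constant $C$ such that $\min_{g\in\mathcal K}\|h-g\|_N\leqslant C\|\mathcal Ah\|_T$ whenever $\|h\|_N<\infty$.*
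3. *Suppose that $v^*\mathbf 1\neq0$ and that $b$ is not of the form $a(x-x_0)$ on $O$. Then $b$ is the only continuous function on $\overline O$ satisfying (2), and, for every $\mathcal S_m$,*
$$\|\widehat b_m-b\|_N\leqslant C\sqrt N\min_{\tau\in\mathcal S_m}\|\tau-b\|_N.$$

With the Hermite spaces, for instance, the right-hand side tends to $0$ as $m\to\infty$. The drift is thus reconstructed exactly on $O$, however small $T$ is.

**Remark.** The exceptions cannot be removed. If $b(x)=a(x-x_0)$, then $X-x_0\mathbf 1$ is a nondegenerate Ornstein–Uhlenbeck process in $v^\perp$, and all values of $a$ give equivalent laws. If $v^*\mathbf 1=0$, then $\mathbf 1$ is in the range of $R$, so $b$ and $b+c$ give equivalent laws. Finally, values of $b$ outside $\overline O$ do not affect the path.

## 4. Discrete observations

We now observe $X$ at the times $t_k=k\Delta$, $0\leqslant k\leqslant n$, where $\Delta=T/n$. The correlation matrix $R_n$ may depend on $n$.

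**Assumption 2.** $R_n\to R$, where $R$ satisfies Assumption 1 and $v^*\mathbf 1\ne0$.

Fix $\beta\geqslant2$ and $L\geqslant1$, and let $p$ be the largest integer strictly smaller than $\beta$. Let $\Sigma$ be the set of functions $b$ such that
$$L^{-1}\leqslant|b(x_0)|\leqslant L,\qquad\max_{1\leqslant j\leqslant p}\|b^{(j)}\|_\infty\leqslant L,\qquad|b^{(p)}(x)-b^{(p)}(y)|\leqslant L|x-y|^{\beta-p}.$$
This set is compact for locally uniform convergence. The lower bound on $|b(x_0)|$ keeps it away from the exceptional drifts of Theorem 2.

Put $D_k=X_{t_{k+1}}-X_{t_k}$, and let $\widehat v$ be a unit eigenvector of $\sum_kD_kD_k^*$ for its smallest eigenvalue. We consider a measurable minimizer
$$\widetilde b_n\in\arg\min_{\tau\in\Sigma}\ \sum_{k=0}^{n-1}\Big(\frac{\widehat v^{\,*}D_k}{\Delta}-\sum_{i=1}^N\widehat v_i\,\tau(X^i_{t_k})\Big)^2.$$
Let $\lambda_n$ be the smallest eigenvalue of $R_n$, and set
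$$\varepsilon_n=(\lambda_n+n^{-2})^{1/2},\qquad\psi_n=\varepsilon_n^{2\beta/(2\beta+1)}.$$

**Theorem 3.** *Under Assumption 2,*
$$\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \sup_{b\in\Sigma}\ \mathbb P_b\big(\|\widetilde b_n-b\|_N>C\psi_n\big)=0.$$

**Theorem 4.** *Under Assumption 2, there is $\mathfrak c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widehat b}\ \sup_{b\in\Sigma}\ \mathbb P_b\big(\|\widehat b-b\|_N\geqslant\mathfrak c\,\psi_n\big)>0.$$
*The infimum is over all estimators based on $X_{t_0},\dots,X_{t_n}$, including those which use $R_n$.*

**Examples.**

1. For $B^3=(B^1+B^2)/\sqrt2$ with $B^1,B^2$ independent, the minimax rate is $n^{-2\beta/(2\beta+1)}$. It equals $n^{-4/5}$ when $\beta=2$.
2. For three paths with common correlation $\rho_n\to-1/2$, we have $\lambda_n=1+2\rho_n$ for large $n$. The singular rate is kept exactly when $1+2\rho_n=O(n^{-2})$.

**Remark.** The estimator uses $\beta$ and $L$, and our constants are not explicit. If the kernel of $R$ has dimension larger than one, Theorem 3 applies to any subfamily of paths satisfying Assumption 2. We make no claim of optimality in that case.

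## 5. Proofs

The process $X$ is defined on $[0,\infty)$, and $\mathbb P_x$ denotes its law when started from $x\in\mathbb R^N$. The constant $\mathfrak c$ may change from line to line. We use three standard facts.

**(F1)** Suppose that $b$ is $L$-Lipschitz, $|b(x_0)|\leqslant L$ and $|R_{i,k}|\leqslant\rho_0<1$. By Girsanov's theorem, the Kullback divergence of the law of $(X^i,X^k)$ on $[0,T]$ from its law for $b=0$ is bounded in terms of $L,T,\rho_0$. So almost sure properties of the Brownian pair pass to $(X^i,X^k)$, and convergence in probability passes uniformly in $b$.

**(F2)** Brownian local time $\ell_t(x)$ is jointly continuous, and $1/3$-Hölder in $t\in[0,T]$ uniformly in $x$ [14, Chapter VI]. It is positive exactly on the interior of the range up to time $t$ [11, Corollary 22.18]. Each end of the range on $[0,T]$ is attained once. By (F1), the local times $\ell^i$ of the $X^i$ have these properties, on $[0,T]$ and on every time interval with rational ends.

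**(F3)** The convex hull of a planar Brownian path on $[0,T]$ has a $C^1$ boundary [6]. Hence, for $i\ne k$, the processes $X^i$ and $X^k$ are never simultaneously at ends of their ranges: such a time would give a corner of the hull.

### 5.1. Proof of Theorem 1

We need four lemmas. For $i\neq k$, define a bilinear form on $\mathbb L^2(\mathbb R,dx)$ by
$$K_{i,k}(f,g)=\int_0^Tf(X^i_t)\,g(X^k_t)\,dt.$$
It is bounded because the local times are, and we identify it with an operator.

**Lemma 1.** *Almost surely, $K_{i,k}$ is compact. Moreover, let $R_n\to R$, and let $b_n\to b$ locally uniformly with a common Lipschitz constant. Build $X^n$ and $X$ from $R_n^{1/2}W$ and $R^{1/2}W$, with the same standard Brownian motion $W$. Along a subsequence, almost surely,*
$$X^n\to X\ \text{uniformly},\qquad\ell^{n,i}\to\ell^i\ \text{uniformly on }[0,T]\times\mathbb R,\qquad\|K^n_{i,k}-K_{i,k}\|_{\rm op}\to0.\tag{4}$$

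**Lemma 2.** *For almost every path $X$, the following holds for every sequence $X^n$ satisfying (4), including $X^n=X$. Suppose that $y^n_i=f^n_i(X^{n,i})$ satisfy*
$$\sum_i\|y^n_i\|_T^2=1\qquad\text{and}\qquad\Big\|\sum_iy^n_i\Big\|_T\to0.$$
*Then, along a subsequence, $f^n_i$ converges weakly in $\mathbb L^2_{\rm loc}(O_i)$ to some $f_i$, and $\|y^n_i-f_i(X^i)\|_T\to0$.*

We say that a function is *affine near* $x$ if it is almost everywhere equal to an affine function on a neighbourhood of $x$.

**Lemma 3.** *Let $f_1,\dots,f_N$ be deterministic real Borel functions, let $F(x)=\sum_if_i(x_i)$, and set*
$$S_F=\inf\Big\{t\geqslant0:\int_0^t\mathbf 1_{F(X_s)\ne0}\,ds>0\Big\}.$$
*For every starting point, almost surely, $f_i$ is affine near $X^i_t$ for all $i$ and all $t<S_F$.*

Call $[q_0,q_1]\subset(0,T]$ an *inner interval* if its ends are rational and, for every $k$, the set $X^k([q_0,q_1])$ lies in the interior of $X^k([0,q_0])$.

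**Lemma 4.** *Almost surely, for every $i$ and every $x\in O_i$, there is an inner interval during which $X^i$ visits $x$ infinitely often.*

#### 5.1.1. Steps of the proof

For $q\leqslant T$, let $H_{i,q}$ be the closed subspace of $\mathbb L^2([0,q])$ formed by the functions of $X^i$. Define the space of relations
$$V_q=\Big\{(y_i)\in H_{1,q}\times\dots\times H_{N,q}:\sum_iy_i=0\Big\}.$$
By (F2), $y_i=f_i(X^i)$ determines $f_i$ Lebesgue-almost everywhere on $X^i([0,q])$, and conversely.

**Step 1.** Apply Lemma 2 with $X^n=X$. The unit sphere of $V_T$ is compact, so $\dim V_T<\infty$. The same holds for $V_q$, almost surely for all rational $q$.

Moreover, $\|\sum_iy_i\|_T$ is bounded below on the unit vectors of $\prod_iH_{i,T}$ orthogonal to $V_T$. Otherwise, Lemma 2 would give a unit vector both in $V_T$ and orthogonal to it. It remains to show that the elements of $V_T$ are affine.

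**Step 2.** Fix a rational $q$. The space $V_q$ has a countable spanning family $f^{(j)}=(f^{(j)}_1,\dots,f^{(j)}_N)$ of $\mathcal F_q\otimes\mathcal B(\mathbb R)$-measurable functions. Indeed, polynomials in $X^i$ are dense in $H_{i,q}$, so the projection onto $H_{i,q}$ is measurable by the Gram–Schmidt procedure. The projection onto $V_q$ is then measurable by alternating projections. We apply it to a fixed orthonormal basis, and represent the results as almost everywhere limits of polynomials with measurable coefficients.

By the Markov property at time $q$, Lemma 3 applies to each $f^{(j)}$. Thus, almost surely, for all rational $q<q'$ and all $j$,
$$\sum_if^{(j)}_i(X^i)=0\ \text{ a.e. on }[q,q']\quad\Longrightarrow\quad f^{(j)}_i\text{ is affine near }X^i_t\ \text{ for all $i$ and }t\in[q,q').\tag{5}$$

**Step 3.** Take $f\in V_T$ and $x\in O_i$, and let $J$ be the inner interval given by Lemma 4. For rational $q<q'$ in $J$, the ranges at times $q$ and $q'$ coincide. So the restriction map $V_{q'}\to V_q$ is injective, and the finite integer $\dim V_q$ is nonincreasing in $q\in J\cap\mathbb Q$.

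This dimension has finitely many jumps, whereas $x$ is visited infinitely often. We can therefore find $q<t<q'$ in $J$, with $q,q'$ rational, such that $X^i_t=x$ and $\dim V_q=\dim V_{q'}$. The restriction map is then bijective, so every $f^{(j)}$ satisfies the premise of (5).

The restriction of $f$ to $[0,q]$ is a finite linear combination of the $f^{(j)}$. Hence $f_i$ is affine near $x$. Since $x$ is arbitrary and $O_i$ is connected, $f_i$ is almost everywhere affine on $O_i$. $\square$

#### 5.1.2. Proof of Lemma 1

First let $(X^i,X^k)$ be a Brownian pair with correlation $|\rho|\leqslant\rho_0<1$. In Fourier variables, $K=K_{i,k}$ has, up to a constant factor, the kernel
$$\kappa(\xi,\eta)=\int_0^Te^{\mathrm i(\xi X^i_t+\eta X^k_t)}\,dt.$$
For bounded sets $A,A'$, let $K_{A,A'}$ have kernel $\kappa\mathbf 1_{A\times A'}$. Then
$$\mathbb E\|K_{A,A'}\|_{\rm op}^4\leqslant\mathbb E\,{\rm trace}\big[(K_{A,A'}K_{A,A'}^*)^2\big]=\int_{A^2\times A'^2}\int_{[0,T]^4}e^{-{\rm Var}(G)/2}\,ds\,d\xi\,d\xi'\,d\eta\,d\eta',$$
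where
$$G=\xi(X^i_{s_1}-X^i_{s_4})+\xi'(X^i_{s_3}-X^i_{s_2})+\eta(X^k_{s_1}-X^k_{s_2})+\eta'(X^k_{s_3}-X^k_{s_4}).$$
We have ${\rm Var}(G)\geqslant(1-\rho_0){\rm Var}_0(G)$, where ${\rm Var}_0$ refers to $\rho=0$. The integral of $e^{-(1-\rho_0){\rm Var}_0(G)/2}$ over all four frequencies equals $\mathfrak c(d_1d_2)^{-1/2}$. Here $d_1$ and $d_2$ are covariance determinants of two Brownian increments, associated with two *different* pairings of the four times.

Let $u_1,u_2,u_3$ be the gaps between the ordered times. The disjoint, nested and crossing pairings have determinants
$$u_1u_3,\qquad u_2(u_1+u_3),\qquad u_1u_3+u_2(u_1+u_3).$$
In every case $d_1d_2\geqslant u_2(u_1u_3)^{3/2}$. So $(d_1d_2)^{-1/2}\leqslant u_2^{-1/2}(u_1u_3)^{-3/4}$, which is integrable.

Let $K^{[M]}$ be the part of $K$ with frequencies in $[-M,M]^2$. The remainder is a sum of two pieces of the form $K_{A,A'}$, in which $A$ or $A'$ is the complement of $[-M,M]$. The bound above extends to unbounded sets by monotone convergence. Integrability then gives
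$$\sup_{|\rho|\leqslant\rho_0}\mathbb E\|K-K^{[M]}\|_{\rm op}^4\longrightarrow0\qquad(M\to\infty).$$
Since $K^{[M]}$ is Hilbert–Schmidt, $K$ is almost surely compact. By (F1), this remains true with a drift, and $K^{[M]}\to K$ in probability, uniformly in $b$ and $\rho$.

For the second statement, $X^n\to X$ uniformly by Gronwall's lemma. As $K^{[M]}$ is a continuous function of the path, the uniform approximation gives $K^n\to K$ in probability. The same argument applies to the local times, approximated by their convolutions in $x$ with a smooth kernel. We finally extract an almost surely convergent subsequence. $\square$

#### 5.1.3. Proof of Lemma 2

On each compact subset of $O_i$, the functions $\ell^{n,i}_T$ are bounded below for large $n$. We may therefore assume that $f^n_i\to f_i$ weakly in $\mathbb L^2_{\rm loc}(O_i)$.

Let $\chi_i^\delta$ be the indicator of the points of $O_i$ at distance at least $\delta$ from its ends, and put
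$$y_i^{n,\delta}=(\chi_i^\delta f^n_i)(X^{n,i}),\qquad y_i^\delta=(\chi_i^\delta f_i)(X^i),\qquad y_i=f_i(X^i).$$
Testing against $\mathbf 1_{[0,t]}$ and using the occupation formula shows that $y_i^{n,\delta}\to y_i^\delta$ weakly. In particular $\|y_i^\delta\|_T\leqslant1$, so $y_i^\delta\to y_i$ in norm as $\delta\to0$. By (4) and the compactness of $K_{i,k}$,
$$\langle y_i^{n,\delta},y_k^{n,\delta}\rangle_T\longrightarrow\langle y_i^\delta,y_k^\delta\rangle_T\qquad(i\neq k).\tag{6}$$

We next control the ends of the ranges. For large $n$, the difference $y^n_i-y_i^{n,\delta}$ is supported in a union $E_i^\delta$ of two time intervals, not depending on $n$. As $\delta\to0$, these intervals shrink to the two extremal times of $X^i$. It follows that $y^n_i\to y_i$ weakly, and hence $\sum_iy_i=0$.

For $k\ne i$, let $\ell^{n,k}(E,x)$ be the local time gathered during $E$. Then
$$\|y^n_k\mathbf 1_{E_i^\delta}\|_T^2\leqslant\sup_{x\in X^{n,k}(E_i^\delta)}\frac{\ell^{n,k}(E_i^\delta,x)}{\ell_T^{n,k}(x)}.$$
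By (F3), for small $\delta$ and large $n$, the supremum is over a subset of a fixed compact subset of $O_k$. The denominator is thus bounded below. The numerator tends uniformly to $0$ when $n\to\infty$ and then $\delta\to0$.

Together with (6) and the Cauchy–Schwarz inequality, this gives $\langle y^n_i,y^n_k\rangle_T\to\langle y_i,y_k\rangle_T$ for $i\neq k$. Consequently,
$$0=\lim_n\Big\|\sum_iy_i^n\Big\|_T^2=1+\sum_{i\ne k}\langle y_i,y_k\rangle_T=1-\sum_i\|y_i\|_T^2.$$
The weak limit has the same norm as the sequence, so the convergence is strong. $\square$

#### 5.1.4. Proof of Lemma 3

It suffices to prove that $\mathbb P_x(S_F>0)>0$ forces each $f_i$ to be affine near $x_i$. The lemma then follows from the strong Markov property at the hitting time of the closed set where some $f_i$ fails to be locally affine. We treat $i=1$, and write $L$ for the Lipschitz constant of $b$.

**Step 1 (moving the starting point).** By Blumenthal's law, $\mathbb P_x(S_F>0)=1$. Let $\eta\in(0,1)$ be a small constant depending only on $R$, to be fixed below. Choose $\delta>0$ with $\mathbb P_x(S_F\leqslant2\delta)\leqslant\eta/4$. Choose a compact interval $J$, with $x_1$ in its interior, which $X^1$ covers before time $\delta$ with probability at least $3/4$.

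Each $y\in J$ is hit by $X^1$ before $\delta\wedge S_F$ with probability at least $1/2$. The strong Markov property at this time yields a point $z\in\mathbb R^N$ with $z_1=y$ and $\mathbb P_z(S_F\leqslant\delta)\leqslant\eta$. By Fubini's theorem,
$$\mathbb P_z(F(X_u)\neq0)\leqslant\eta\quad\text{for almost every }u<\delta.\tag{7}$$

**Step 2 (a functional equation).** Let $r$ be small, uniformly in $y\in J$, and choose $u\in[r^2,2r^2]$ satisfying (7). On $[0,u]$, write $B_s=s\zeta/\sqrt u+B^\circ_s$, where $\zeta\sim\mathcal N(0,R)$ is independent of the bridge $B^\circ$.

Given $B^\circ$, we have $X^i_u=\Phi_i(\zeta_i)$. The difference $Y$ of the solutions associated with two values $a,a'$ of $\zeta_i$ solves $Y_s'=w_sY_s+(a-a')/\sqrt u$, with $|w_s|\leqslant L$. So all difference quotients of $\Phi_i$ lie in $\sqrt u\,[e^{-Lu},e^{Lu}]$.

The event $\sup|B^{\circ,1}|\leqslant\sqrt u$ has probability larger than $1/2$. Fix a bridge in this event for which the conditional probability of $F(X_u)\ne0$ is at most $2\eta$. Gronwall's lemma gives $|\Phi_1(0)-y|\leqslant2\sqrt u$, and therefore $\Phi_1([-6,6])\supset[y-r,y+r]$.

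The vector $(\zeta_i)_{i\neq3}$ has a positive continuous density, and $\zeta_3=-\sum_{i\ne3}v_i\zeta_i/v_3$. Use the variables $a=\zeta_1$ and $a'=v_2\zeta_2/v_1$, and fix suitable values of $\zeta_4,\dots,\zeta_N$ in $[-1,1]$. If $\eta$ is small enough, we obtain Borel functions $\varphi=f_1\circ\Phi_1$, $\varphi_2$ and $\varphi_3$ such that
$$\varphi(a)+\varphi_2(a')=\varphi_3(a+a')$$
on $[-30,30]^2$, outside a set of area at most $1/10$.

**Step 3 (solving it).** We use the majority argument of Blum, Luby and Rubinfeld [1]. For $|d|\leqslant12$, compare the equations at $(a+d,a')$ and $(a,a'+d)$. This gives
$$\varphi(a+d)-\varphi(a)=\varphi_2(a'+d)-\varphi_2(a')$$
on $[-18,18]^2$, outside a set of area at most $1/5$. Hence $\varphi(a+d)-\varphi(a)$ takes one value $\alpha(d)$ for all $a\in[-18,18]$ outside a set of length at most $1/180$.

The function $\alpha$ is measurable, since it is a median. If $d$, $d'$ and $d+d'$ lie in $[-12,12]$, choosing $a\in[-6,6]$ outside three exceptional sets gives $\alpha(d+d')=\alpha(d)+\alpha(d')$. Thus $\alpha$ is linear. By Fubini's theorem, $\varphi$ agrees with an affine function on $[-6,6]$ outside a set of length at most $1/90$.

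Applying $\Phi_1$, we obtain a number $s(y,r)$ and a set $G(y,r)\subset[y-r,y+r]$, missing a length at most $r/10$, such that
$$\frac{f_1(w)-f_1(w')}{w-w'}\in s(y,r)\,[e^{-2Lr^2},e^{2Lr^2}]\qquad\text{for distinct }w,w'\in G(y,r).\tag{8}$$

**Step 4 (gluing).** Divide $J$ into intervals of length $r$, with end points $y_j$. Consecutive sets $G(y_j,r)$ overlap in positive measure. By (8), consecutive slopes $s(y_j,r)$ are both zero or have ratio in $[e^{-4Lr^2},e^{4Lr^2}]$. There are only $O(1/r)$ of them, so all these slopes equal $s_r(1+O(r))$, where $s_r=s(y_0,r)$.

Pass through one point of each overlap. This gives an affine function $g_r$, with slope $s_r$, such that
$$|f_1-g_r|\leqslant\mathfrak c\,r|s_r|\quad\text{on }G_r=J\cap\bigcup_jG(y_j,r).$$
The set $G_r$ fills at least $9/10$ of each interval of the subdivision. Also, $|f_1|$ is bounded on a set filling $9/10$ of $J$. Evaluating at two points common to both sets and at distance at least $|J|/2$ shows that the coefficients of $g_r$ remain bounded. So $g_r\to g$ along a sequence $r\to0$.

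For $\epsilon>0$, the set $J\cap\{|f_1-g|>\epsilon\}$ is eventually disjoint from $G_r$. It therefore fills at most $1/10$ of every subinterval of $J$, and is null by Lebesgue's density theorem. Hence $f_1=g$ almost everywhere on $J$. $\square$

#### 5.1.5. Proof of Lemma 4

Choose $w\in v^\perp$ with $|w_k|\geqslant1$ for all $k$. Choose a continuous function $g$ with $g(0)=0$, $g([0,1])=[-6,6]$ and $g([1,2])=[-3,3]$. Say that a finite stopping time $S$ is *successful at scale* $\delta$ if
$$|B^k_{S+\delta^2s}-B^k_S-\delta w_kg(s)|\leqslant\delta/2\qquad\text{for all $k$ and }s\in[0,2].$$
By scaling and the support theorem, this event has a conditional probability $\pi>0$ given the past, not depending on $S$ or $\delta$.

Let $\delta=2^{-l}$ and $M=\lceil\delta^{-1/2}\rceil$. For $y\in\delta\mathbb Z$ with $|y|\leqslant1/\delta$, let $S_1$ be the first visit of $X^i$ to $y$, and $S_{j+1}$ its first visit after $S_j+2\delta^2$. The probability that $S_M<\infty$ and that none of $S_1,\dots,S_M$ is successful is at most $(1-\pi)^M$. By the Borel–Cantelli lemma, almost surely this happens for no such $y$ once $l$ is large.

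Now let $x\in O_i$, and let $y$ be a nearest grid point. As $\delta\to0$, we have $\ell^i_T(y)\to\ell^i_T(x)>0$. By (F2), the first $M$ windows $[S_j,S_j+2\delta^2]$ contribute only $O(M\delta^{2/3})=o(1)$ to $\ell^i_T(y)$. Thus $S_{M+1}\leqslant T$ for small $\delta$, and one of these windows starts at a successful time $S$.

For small $\delta$, the drift contributes at most $\delta/2$ over this window. During its first half, $X^k-X^k_S$ reaches $\pm(6|w_k|-1)\delta$. During its second half, $|X^k-X^k_S|\leqslant(3|w_k|+1)\delta$, which is strictly smaller, while $X^i$ covers $[y-2\delta,y+2\delta]$.

Slightly shrinking the second half gives an inner interval over which $x$ is interior to the range of $X^i$. By (F2), positive local time is gathered at $x$ during this interval, so there are infinitely many visits. $\square$

### 5.2. Proof of Theorem 2

Let $h\in\mathcal K$. Theorem 1 with $f_i=v_ih$ shows that $h$ is affine on each $O_i$. These intervals all contain $x_0$, so $h(x)=c+a(x-x_0)$ on $O$.

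Put $Z=v^*(X-x_0\mathbf 1)$. Then $\mathcal Ah=c\,v^*\mathbf 1+aZ$. As $Z_0=0$, this vanishes exactly when $c\,v^*\mathbf 1=0$ and $aZ\equiv0$. If $Z\equiv0$, then $b\in\mathcal K$ by (2), so $b$ has the form in statement 1. Conversely, if $b$ has this form with slope $a$, then $Z'=aZ$ and $Z\equiv0$. This proves statement 1.

If statement 2 failed, there would be functions $h_n$, orthogonal to $\mathcal K$ for $\|\cdot\|_N$, with $\sum_i\|v_ih_n(X^i)\|_T^2=1$ and $\|\mathcal Ah_n\|_T\to0$. By Lemma 2, a subsequence would converge for $\|\cdot\|_N$ to a nonzero element of $\mathcal K$, which is impossible.

In statement 3, $\mathcal K=\{0\}$, which gives uniqueness. By (3), for every $\tau\in\mathcal S_m$,
$$\|\widehat b_m-b\|_N\leqslant C\|\mathcal A(\widehat b_m-b)\|_T\leqslant C\|\mathcal A(\tau-b)\|_T\leqslant C\sqrt N\|\tau-b\|_N.\qquad\square$$

### 5.3. Proof of Theorem 3

It is enough to prove that $\|\widetilde b_n-b_n\|_N=O_{\mathbb P}(\psi_n)$ for an arbitrary sequence of true drifts $b_n\in\Sigma$. Let $v_n\to v$ be unit eigenvectors of $R_n$ for $\lambda_n$, and let $\mathcal A_n$ be the corresponding operators. For a function $y$ of time, write $|y|_n^2=n^{-1}\sum_{k<n}y_{t_k}^2$. We use three lemmas.

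**Lemma 5.** *There are $C_n=O_{\mathbb P}(1)$ such that $\|h\|_N\leqslant C_n\|\mathcal A_nh\|_T$ for all continuous $h$.*

**Lemma 6.** *$|\mathcal A_n(\widetilde b_n-b_n)|_n=O_{\mathbb P}(\psi_n)$.*

**Lemma 7.** *Uniformly over $g\in\Sigma-\Sigma$,*
$$\|\mathcal A_ng\|_T\leqslant|\mathcal A_ng|_n+o_{\mathbb P}(1)\|g\|_N+O_{\mathbb P}(n^{-2\beta/(2\beta+1)}).$$

#### 5.3.1. Steps of the proof

For $g=\widetilde b_n-b_n$, the three lemmas give $\|g\|_N\leqslant O_{\mathbb P}(\psi_n)+o_{\mathbb P}(1)\|g\|_N$. The last term is absorbed into the left-hand side. $\square$

#### 5.3.2. Proof of Lemma 5

Let $C_n$ be the best constant. It is measurable, since polynomials with rational coefficients suffice to compute it. If the claim fails, there are $\eta>0$ and a subsequence with $\mathbb P(C_{n_j}>j)\geqslant\eta$. By the compactness of $\Sigma$ and Lemma 1, we may assume that $b_{n_j}\to b\in\Sigma$ and that (4) holds almost surely.

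With probability at least $\eta$, the sequence $C_{n_j}$ is unbounded. On this event, along a further subsequence, choose $h_n$ with
$$\sum_i\|v_{n,i}h_n(X^{n,i})\|_T^2=1\qquad\text{and}\qquad\|\mathcal A_nh_n\|_T\to0.$$
Lemma 2 produces a nonzero relation $(f_i)$ for $X$. The functions $f_i/v_i$ are local weak limits of the same sequence $h_n$, so they agree on overlaps. They thus define a nonzero element of $\mathcal K$. But $b(x_0)\,v^*\mathbf 1\ne0$, so $\mathcal K=\{0\}$ almost surely by Theorem 2. $\square$

#### 5.3.3. Proof of Lemma 6

**Step 1 (the estimated direction).** Write $B=R_n^{1/2}W$ and $D_k=R_n^{1/2}\omega_k+\Delta a_k$, where $\omega_k$ is the increment of $W$ and $a^i_k$ is the average of $b_n(X^i)$ over the $k$-th step.

We have $\sum_k\omega_k\omega_k^*\to T\mathbf I$ in probability, and $\Delta\sum_ka_ka_k^*=O_{\mathbb P}(1)$. Also $\sum_k\omega_ka_k^*=O_{\mathbb P}(1)$: replacing $a^i_k$ by $b_n(X^i_{t_k})$ gives a martingale bounded in $\mathbb L^2$, and changes each term by $O(\Delta)$ in $\mathbb L^1$. Therefore, uniformly over unit vectors $u$,
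$$\sum_k(u^*D_k)^2=(T+o_{\mathbb P}(1))\,u^*R_nu+\Delta\,u^*M_nu,\qquad\|M_n\|_{\rm op}=O_{\mathbb P}(1).$$

Put $s=|R_n^{1/2}\widehat v|$. The estimator does not depend on the sign of $\widehat v$, so assume $\widehat v^{\,*}v_n\geqslant0$. The second smallest eigenvalue of $R_n$ is bounded below, hence $|\widehat v-v_n|\leqslant\mathfrak cs$. Comparing $u=\widehat v$ with $u=v_n$ gives $s^2\leqslant O_{\mathbb P}(\lambda_n+\Delta s)$. Thus
$$s+|\widehat v-v_n|=O_{\mathbb P}(\varepsilon_n).\tag{9}$$

**Step 2 (the noise).** Since $b_n'$ is bounded and Lipschitz,
$$a^i_k=b_n(X^i_{t_k})+\frac{b_n'(X^i_{t_k})}{\Delta}\int_{t_k}^{t_{k+1}}(B^i_t-B^i_{t_k})\,dt+O_{\mathbb L^2}(\Delta).$$
With (9), this yields
$$\frac{\widehat v^{\,*}D_k}\Delta-\sum_i\widehat v_i\,b_n(X^i_{t_k})=\varepsilon_n\sqrt n\sum_{l=1}^{2N}c_l\,\eta^l_k+r_k.\tag{10}$$
Here the $c_l=O_{\mathbb P}(1)$ do not depend on $k$, and $n^{-1}\sum_kr_k^2=O_{\mathbb P}(n^{-2})$. Each $\eta_k^l$ is $\mathcal F_{t_{k+1}}$-measurable and, given $\mathcal F_{t_k}$, centered Gaussian with variance at most $1$.

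**Step 3 (chaining).** This step follows the usual least squares argument; see van de Geer [16]. Fix $M,\vartheta>0$, and let $\mathcal G$ be the class of functions
$$F(x)=\mathbf 1_{[-M,M]^N}(x)\sum_iu_ig(x_i),\qquad|u|=1,\quad g\in\Sigma-\Sigma.$$
For fixed $l$, put $\nu(F)=\varepsilon_nn^{-1/2}\sum_kF(X_{t_k})\eta^l_k$. For deterministic $F$ and real $a$, successive conditioning gives
$$\mathbb E\exp\big(a\nu(F)-a^2\varepsilon_n^2|F(X)|_n^2/2\big)\leqslant1.\tag{11}$$

A bounded $\beta$-Hölder ball on a compact interval has sup-norm entropy $O(\delta^{-1/\beta})$ at scale $\delta$. So $\mathcal G$ has a $2^{-j}\psi_n$-net with at most $e^{H_j}$ elements, where $H_j=\mathfrak c(2^{-j}\psi_n)^{-1/\beta}$. Note that $\varepsilon_n^2H_0=\mathfrak c\psi_n^2$ and $H_0\to\infty$. Let $F_j$ approximate $F$ in the $j$-th net.

By (11) and union bounds, outside an event of probability at most $2\sum_je^{-H_j}=o(1)$, we have for all $F\in\mathcal G$ and $j\geqslant1$,
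$$|\nu(F_0)|\leqslant\frac\vartheta2|F_0(X)|_n^2+\frac{2\varepsilon_n^2H_0}\vartheta,\qquad|\nu(F_j-F_{j-1})|\leqslant3\cdot2^{-j}\psi_n\varepsilon_n\sqrt{6H_j}.$$
Summing over $j$ gives
$$|\nu(F)|\leqslant\vartheta|F(X)|_n^2+\mathfrak c_{M,\vartheta}\,\psi_n^2\qquad\text{for all }F\in\mathcal G.\tag{12}$$

**Step 4 (conclusion).** Take $M$ so large that, with probability close to $1$, all $|c_l|$ and all $|X^i_t|$ are at most $M$. Let $F\in\mathcal G$ correspond to $u=\widehat v$ and $g=\widetilde b_n-b_n$. The minimizing property of $\widetilde b_n$, with (10) and (12), gives
$$|F(X)|_n^2\leqslant4NM\big(\vartheta|F(X)|_n^2+\mathfrak c_{M,\vartheta}\psi_n^2\big)+|F(X)|_n\,O_{\mathbb P}(1/n).$$
Choosing $\vartheta=1/(8NM)$ shows that $|F(X)|_n=O_{\mathbb P}(\psi_n)$. By (9), replacing $\widehat v$ by $v_n$ costs $O_{\mathbb P}(\varepsilon_n)$, which is negligible. $\square$

#### 5.3.4. Proof of Lemma 7

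For $\beta\geqslant2$, we have $(2\beta+1)/6>2\beta/(2\beta+1)$. We can thus choose $a<1/3$ close to $1/3$, and then $\alpha<1/2$ close to $1/2$, such that
$$\frac a2\Big(1+\frac1\alpha\Big)<\alpha\qquad\text{and}\qquad\min\{2\alpha,\ \alpha+a(\beta-1)\}>\frac{2\beta}{2\beta+1}.\tag{13}$$

By (F1), for $M$ large, the following holds with probability close to $1$, uniformly in $n$: each $X^i$ is $\alpha$-Hölder with constant $M$, its local time is at most $M$, and $|O_i|\geqslant1/M$. We work on this event. Taylor's formula gives
$$\|\mathcal A_ng\|_T\leqslant|\mathcal A_ng|_n+\mathfrak cn^{-\alpha}\|g'\|_N+\mathfrak cn^{-2\alpha}.\tag{14}$$

Put $\delta=n^{-a}$ and divide $O_i$ into intervals $J$ of length between $\delta$ and $2\delta$. On $J$, let $P$ be a Taylor polynomial of $g$ of degree $p$. Then $g=P+O(\delta^\beta)$ and $g'=P'+O(\delta^{\beta-1})$.

Markov's inequality for polynomials gives $\sup_J|P'|\leqslant\mathfrak c\delta^{-1}\sup_J|P|$. Hence $|P|\geqslant\frac12\sup_J|P|$ on a subinterval of length $\mathfrak c\delta$. The path crosses this subinterval, which takes a time at least $\mathfrak c\delta^{1/\alpha}$. Consequently,
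$$\sup_J|g'|^2\leqslant\mathfrak c\,\delta^{-2-1/\alpha}\int_Jg^2\ell^i_T\,dx+\mathfrak c\,\delta^{2\beta-2}.$$
The time spent in $J$ is at most $2M\delta$. Summing over $J$ and $i$, we get
$$\|g'\|_N^2\leqslant\mathfrak c\,\delta^{-1-1/\alpha}\|g\|_N^2+\mathfrak c\,\delta^{2\beta-2}.$$
Inserting this in (14) and using (13) proves the lemma. $\square$

### 5.4. Proof of Theorem 4

We take $x_0=0$ and $n$ large, and let $\rho_0<1$ bound the absolute off-diagonal entries of $R_n$. The idea is to reveal all of the first $N-1$ paths except for one Gaussian variable per sampling step.

**Step 1 (change of measure).** Write $B^N=\sum_{i<N}a_iB^i+\sqrt\mu\,W'$, where $W'$ is a Brownian motion independent of $(B^i)_{i<N}$. Then $a_i\to-v_i/v_N\ne0$ and $\lambda_n\leqslant\mu\to0$. Moreover,
$$X^N_t=\sum_{i<N}a_iX^i_t+\int_0^t\Big(b(X^N_s)-\sum_{i<N}a_ib(X^i_s)\Big)ds+\sqrt\mu\,W'_t.\tag{15}$$

We only use drifts with $|b|\leqslant2$. Girsanov's theorem gives a probability $\widetilde{\mathbb P}_b$ under which $\xi=(X^i)_{i<N}$ is a driftless Brownian motion independent of $W'$, and (15) still holds. Since $\widetilde{\mathbb P}_b(A)\leqslant\mathfrak c\,\mathbb P_b(A)^{1/2}$ for every event $A$, it suffices to prove the lower bound under $\widetilde{\mathbb P}_b$.

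Define
$$e_k(t)=\frac{\sqrt{2\Delta}}\pi\sin\Big(\frac{\pi(t-t_k)}\Delta\Big)\mathbf 1_{[t_k,t_{k+1}]}(t),\qquad\zeta_k=\int e_k'\,d\xi^1,\qquad\xi^{\circ,i}=\xi^i-(R_n)_{i,1}\sum_k\zeta_ke_k.$$
The $\zeta_k$ are independent standard Gaussian variables, independent of $\xi^\circ$. At the sampling times, $\xi^\circ=\xi$.

**Step 2 (the hypotheses).** For $D>0$, consider the event
$$E=\big\{|\xi^{\circ,i}_t-(R_n)_{i,1}Dt/T|\leqslant1\ \text{ for all }i<N,\ t\leqslant T\big\}.$$
Let $E'$ be the event that $|\xi-\xi^\circ|\leqslant1$ and $\sqrt\mu|W'|\leqslant1$ on $[0,T]$, and that $\xi^1$ oscillates by less than $1/2$ on each step. Then $\widetilde{\mathbb P}_b(E')\to1$.

We have $\sum_{i<N}a_i(R_n)_{i,1}=(R_n)_{N,1}$. So, on $E\cap E'$, equation (15) gives
$$\max_tX^1_t\geqslant D-2\qquad\text{and}\qquad\max_{k\geqslant2}\max_tX^k_t\leqslant\rho_0D+\mathfrak c_1,$$
with $\mathfrak c_1$ independent of $D$. Fix $D$ such that $\rho_0D+\mathfrak c_1\leqslant D-8$. By the support theorem, $\widetilde{\mathbb P}_b(E)\geqslant\pi_0>0$ for large $n$. Neither of these two probabilities depends on $b$.

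Let $b_0$ be smooth, equal to $1$ on $(-\infty,D-8]$, affine with slope $s_0>0$ on $[D-7,D-4]$, and constant on $[D-3,\infty)$. Let $\varphi\neq0$ be smooth and supported in $(0,1)$. With $m=\lceil\varepsilon_n^{-2/(2\beta+1)}\rceil$ and $\theta\in\{0,1\}^m$, set
$$h_j(x)=\gamma m^{-\beta}\varphi\big(m(x-D+6)-j+1\big),\qquad h_\theta=\sum_{j=1}^m\theta_jh_j,\qquad b_\theta=b_0+h_\theta.$$
The $h_j$ have disjoint supports in $I=[D-6,D-5]$. If $b_0-1$ is scaled down and $\gamma>0$ is small, then $b_\theta\in\Sigma$ and $|b_\theta|\leqslant2$.

**Step 3 (an auxiliary experiment).** Call step $k$ *active* if $\xi^1_{t_k}$ is within distance $1/2$ of $I$. For an active step, let $b_\theta^k$ be $h_\theta$ plus the affine extension of $b_0|_{[D-7,D-4]}$. For the other steps, let $b^k_\theta=b_0$. Let $Q_\theta$ be the joint law of $\xi^\circ$ and
$$U_k=a_1\int_{t_k}^{t_{k+1}}b_\theta^k(\xi^1_t)\,dt-\sqrt\mu\,(W'_{t_{k+1}}-W'_{t_k}),\qquad0\leqslant k<n.$$

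On $E\cap E'$, we have $b^k_\theta(\xi^1)=b_\theta(\xi^1)$ during step $k$, and $b_\theta(X^i)=1$ for $i\geqslant2$. By (15), the original sample is then a function of $(\xi^\circ,U)$ which does not depend on $\theta$.

**Step 4 (divergences).** Let $\theta,\bar\theta$ differ only in coordinate $j$. If $\mu>0$, revealing the whole of $\xi$ gives
$${\rm KL}(Q_{\bar\theta},Q_\theta)\leqslant\frac{a_1^2}{2\mu}\,\widetilde{\mathbb E}\int_0^Th_j(\xi^1_t)^2\,dt\leqslant\frac{\mathfrak c}{\mu}\|h_j\|_2^2.\tag{16}$$

For a second bound, reveal $W'$ instead and condition on $\xi^\circ$. The steps become independent, and only the active ones depend on $\theta$. On an active step, observing $U_k$ amounts to observing $\zeta_k+H_\theta(\zeta_k)$, where
$$H_\theta(z)=\Big(s_0\int e_k\Big)^{-1}\int_{t_k}^{t_{k+1}}h_\theta\big(\xi^{\circ,1}_t+ze_k(t)\big)\,dt.$$
Since $e_k\geqslant0$ and $\int e_k=\mathfrak c\Delta^{3/2}$, we have $\|H_\theta'\|_\infty\leqslant\|h_\theta'\|_\infty/s_0\to0$ and $\|H_\theta''\|_\infty\leqslant\mathfrak c$.

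Put $H=H_{\bar\theta}-H_\theta$ and $G=({\rm id}+H_\theta)^{-1}\circ({\rm id}+H_{\bar\theta})-{\rm id}$. Then
$$|G|\leqslant2|H|,\qquad|G'|\leqslant\mathfrak c(|H|+|H'|),\qquad|G'|\leqslant1/2.$$
The divergence for this step is that of $\zeta+G(\zeta)$ from a standard Gaussian variable $\zeta$. By a change of variables and Gaussian integration by parts, it equals
$$\mathbb E\big[G^2/2+G'-\log(1+G')\big](\zeta)\leqslant\mathfrak c\,\mathbb E\big[H(\zeta)^2+H'(\zeta)^2\big].$$

The Cauchy–Schwarz inequality gives
$$H(\zeta_k)^2\leqslant\frac{\mathfrak c}{\Delta^2}\int_{t_k}^{t_{k+1}}h_j(\xi^1_t)^2\,dt,\qquad H'(\zeta_k)^2\leqslant\frac{\mathfrak c}\Delta\int_{t_k}^{t_{k+1}}h_j'(\xi^1_t)^2\,dt.$$
We sum over $k$ and take expectations. As $m^2\leqslant\mathfrak cn$,
$${\rm KL}(Q_{\bar\theta},Q_\theta)\leqslant\mathfrak c\big(n^2\|h_j\|_2^2+n\|h_j'\|_2^2\big)\leqslant\mathfrak cn^2\|h_j\|_2^2.\tag{17}$$
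Since $\mu\geqslant\lambda_n$, the smaller of the bounds (16) and (17) is at most $\mathfrak c\,\varepsilon_n^{-2}\gamma^2m^{-2\beta-1}\leqslant\mathfrak c\gamma^2$. By Pinsker's inequality, we can fix $\gamma$ so that the total variation distance between $Q_\theta$ and $Q_{\bar\theta}$ is at most $\pi_0/2$.

**Step 5 (conclusion).** We apply Assouad's argument (see Tsybakov [15]) on the event $E$. An estimator $\widehat b$ defines, through the function of Step 3, an estimator in the auxiliary experiment. The two coincide on $E\cap E'$. Let $b_{\widehat\theta}$ be a hypothesis nearest to the auxiliary estimator in $\mathbb L^2(I)$.

The event $E$ is observed in the auxiliary experiment, and its probability $Q(E)\geqslant\pi_0$ does not depend on $\theta$. For neighbours differing at $j$,
$$Q_\theta(E,\ \widehat\theta_j\neq\theta_j)+Q_{\bar\theta}(E,\ \widehat\theta_j\ne\bar\theta_j)\geqslant Q(E)/2.$$
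Let $d\in[0,1]$ be the proportion of wrong coordinates of $\widehat\theta$. Averaging over $j$ and $\theta$ gives a $\theta$ for which $d\mathbf 1_E$ has mean at least $Q(E)/4$. For this $\theta$,
$$Q_\theta(E,\ d\geqslant1/8)\geqslant\pi_0/8.$$
On the intersection of this event with $E'$,
$$\|\widehat b-b_\theta\|_{\mathbb L^2(I)}^2\geqslant\frac m{32}\|h_1\|_2^2\geqslant\mathfrak c\,\psi_n^2.$$

Finally, by (F2), there is $\mathfrak c_0>0$ such that
$$\widetilde{\mathbb P}_{b_\theta}\Big(\max_t\xi^1_t\geqslant D-2,\ \inf_I\ell^1_T<\mathfrak c_0\Big)\leqslant\pi_0/16.$$
This probability does not depend on $n$ or $\theta$, because $\xi^1$ is a standard Brownian motion. When $\inf_I\ell_T^1\geqslant\mathfrak c_0$, we have $\|\cdot\|_N^2\geqslant\mathfrak c_0(NT)^{-1}\|\cdot\|_{\mathbb L^2(I)}^2$. Hence
$$\widetilde{\mathbb P}_{b_\theta}\big(\|\widehat b-b_\theta\|_N\geqslant\mathfrak c\,\psi_n\big)\geqslant\pi_0/16-o(1),$$
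and Step 1 completes the proof. $\square$

## References

[1] M. Blum, M. Luby, R. Rubinfeld, Self-testing/correcting with applications to numerical problems, *J. Comput. System Sci.* 47 (1993) 549–595.

[2] L. Breiman, J. H. Friedman, Estimating optimal transformations for multiple regression and correlation, *J. Amer. Statist. Assoc.* 80 (1985) 580–598.

[3] F. Comte, V. Genon-Catalot, Nonparametric drift estimation for i.i.d. paths of stochastic differential equations, *Ann. Statist.* 48 (2020) 3336–3365.

[4] F. Comte, N. Marie, Nonparametric drift estimation from diffusions with correlated Brownian motions, arXiv:2210.13173 (2022).

[5] F. Comte, B. Neubert, Adaptive nonparametric regression from repeated measurements under common noise, arXiv:2606.30000 (2026).

[6] M. Cranston, P. Hsu, P. March, Smoothness of the convex hull of planar Brownian motion, *Ann. Probab.* 17 (1989) 144–150.

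[7] S. Ditlevsen, A. Samson, Hypoelliptic diffusions: filtering and inference from complete and partial observations, *J. R. Stat. Soc. Ser. B* 81 (2019) 361–384.

[8] T. Fissler, M. Podolskij, Testing the maximal rank of the volatility process for continuous diffusions observed with noise, arXiv:1410.6698 (2014).

[9] A. Gloter, N. Yoshida, Adaptive estimation for degenerate diffusion processes, *Electron. J. Stat.* 15 (2021) 1424–1472.

[10] M. Hoffmann, $L_p$ estimation of the diffusion coefficient, *Bernoulli* 5 (1999) 447–481.

[11] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, 2002.

[12] N. Marie, Nonparametric estimation from correlated copies of a drifted process, arXiv:2508.05259 (2025).

[13] A. Pinkus, *Ridge Functions*, Cambridge University Press, 2015.

[14] D. Revuz, M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

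[16] S. van de Geer, *Empirical Processes in M-Estimation*, Cambridge University Press, 2000.
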